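# Stochastic Rounding with Dependent Bits: Independence Thresholds for P3109 Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic rounding modes of the draft IEEE P3109 standard take an $N$-bit random word as an operand. Their main guarantee, that $n$ rounding errors add up to about $\sqrt n$ units in the last place, is proved for independent words. Hardware supplies pseudorandom ones.

This paper determines how much independence the guarantee needs. We measure errors in units in the last place of a bound on the partial sums, and assume $2^N\ge\sqrt n$ and a precision $P$ with $2^P\gg\sqrt{n\log n}$. In this regime, $(\sqrt n\log n)$-wise independence preserves the guarantee for every summation order and every input. Conversely, for every order and every $k=o(\sqrt n)$, some input and some $k$-wise independent source violate it. For recursive summation, the guarantee also fails on some input for every $\mathbb F_2$-linear generator with $o(\sqrt n)$ seed bits, including linear feedback shift registers. Two further results delimit this threshold. Pairwise independence suffices, up to a logarithmic factor, for recursive sums of nonnegative numbers. Programs that reuse intermediate values can require $\Omega(n)$-wise independence when $n<2^{P-1}$.

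## 1 Introduction

The draft IEEE P3109 standard [1] specifies floating-point formats and operations for machine learning. Among its rounding modes are three variants of stochastic rounding (SR). The appeal of SR is that its errors tend to cancel: a sum with $n$ roundings has an error of order $\sqrt n$ units in the last place, where deterministic rounding can lose order $n$. The FLoPS formalization of Chang, Park, Lim, and Nagarakatte [2] includes a machine-checked bound of this kind for independent roundings.

In P3109, however, a stochastic operation is a deterministic function of its operands and a supplied word. An implementation can match the reference semantics bit for bit while drawing these words from a short linear feedback shift register (LFSR), as early SR hardware did [3]. The existing error bounds then do not apply.

One might expect pairwise independence to repair this, because it controls the variance of a sum. But each rounding error depends on all earlier words through the computed partial sum. We show that the adder can use this dependence to evaluate a parity of past random bits and predict the next one.

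**Results.** Let $h$ be the largest spacing of floating-point values in the range of the computation. The table gives the worst error over inputs and $k$-wise independent sources, in units of $h$. It omits logarithmic factors and the bias $n2^{-N}$. Each entry requires enough precision to keep the computation in range, as specified in the theorems.

| Computation | Error | Independence needed for $\sqrt n$ | Theorems |
|---|---|---|---|
| Recursive sum of nonnegative terms | at most $\sqrt n$ | 2 suffices | 14 |
| Signed sum, in any fixed order | $\sqrt n+n/k$ | $\sqrt n$ | 8, 11 |
| Worst additive program with few live bits and no error amplification | $n/\sqrt k$ | $n$ | 16, 17 |

The middle row is the main result. Its lower bound extends to concrete generators. For any $\mathbb F_2$-linear generator with a $d$-bit seed, some input gives recursive summation an error of order $\min(n/d,2^P)$ for most seeds, once this quantity exceeds a constant multiple of $d$ (Theorem 13). In the worst case, such a generator supports only about $d^2$ additions, however long its period is.

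The upper bound starts from a distinction made in FLoPS, which treats SR as faithful but not monotonic. Once the random word is fixed, the P3109 operators *are* monotonic. We can therefore bound a computation from above by forcing a sparse random set of its roundings upward. The modified computation ignores the words at those positions, which suppresses its dependence on long parities. Section 3 develops this argument, and Sections 4 and 5 prove the results in the table.

## 2 Background

**Formats.** A P3109 format has a bitwidth $K$ and a precision $P$. Its values in a normal binade $[2^e,2^{e+1})$ are spaced $2^{e-P+1}$ apart, and the spacing of the lowest binade continues down to zero. Formats are `Signed` unless stated otherwise.

Throughout, $H$ is a power of two such that $H$ and $H/8$ are finite normal values. The largest gap between consecutive values in $[-H,H]$ is
$$h=2^{-P}H.$$

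**Stochastic rounding.** Suppose that $y^-\le|y|<y^+$ for consecutive values $y^-,y^+$, and let $\eta=(|y|-y^-)/(y^+-y^-)$. Given a word $r\in\{0,\dots,2^N-1\}$ with $N\ge1$, SR keeps the sign of $y$. It selects the magnitude $y^+$ if
$$r+\rho(2^N\eta)\ge 2^N,$$
and $y^-$ otherwise. Here $\rho$ rounds to an integer. It rounds down in variant A, to nearest with ties up in variant B, and to nearest with ties to even in variant C [1, 4]. Our results hold for all three variants and every saturation mode.

Let $Q_r(y)$ be this rounding for $|y|<H$, and let $Q_r(y)=y$ for $|y|\ge H$.

**Lemma 1 (Rounding with a fixed word).**

(a) *For every $r$, the map $Q_r$ is nondecreasing.*

(b) *We have $|Q_r(y)-y|\le h$. For uniform $r$, we have $|\mathbb E\,Q_r(y)-y|\le2^{-N}h$.*

(c) *A midpoint of consecutive values in $[-H,H]$ is rounded away from zero exactly when the leading bit of $r$ is 1.*

*Proof.* The map $\rho$ is nondecreasing and $\rho(0)=0$. Thus $Q_r$ fixes every value, and on each nonnegative gap it is a nondecreasing map into the two endpoints. Since $Q_r$ is odd, (a) follows. The number of words that round away from zero is $\rho(2^N\eta)$, which is within 1 of $2^N\eta$. This gives (b), and taking $\eta=1/2$ gives (c). ∎

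**Sources.** A *source* is a distribution of words $R_1,\dots,R_n$, one for each operation, whether or not that operation is exact. It is *$k$-wise independent* if every set of at most $k$ words is independent and uniform. We write $\Pr_0$ and $\mathbb E_0$ for fully independent uniform words.

A *linear generator* with a $d$-bit seed produces words whose leading bits are fixed affine functions of the seed over $\mathbb F_2$. LFSRs, unscrambled xorshift generators, and the Mersenne Twister, with its state as the seed, are examples.

**Summation.** A *summation tree* is a full binary tree with $n$ internal nodes and an input value at each leaf. Each internal node $v$ adds the results of its children and rounds with its own word $R_v$. *Recursive summation* adds $x_0,x_1,\dots,x_n$ from left to right.

Let $s_v$ be the exact sum of the inputs under $v$. The *error* at $v$ is its computed result minus $s_v$. An input is *admissible* if $|s_v|\le7H/8$ at every node. The *real run* uses P3109 addition, and the *model run* rounds with $Q_r$.

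**Lemma 2 (Staying in range).** *If the input is admissible and every error in the model run has magnitude at most $H/8$, then the two runs coincide.*

*Proof.* An argument of $Q_r$ outside $[-H,H]$ would be returned unchanged, giving an error larger than $H/8$ in magnitude. Hence every argument lies in $[-H,H]$, where the two roundings agree. ∎

**Probability inequalities.** We use two classical results [5, 6]. The Azuma–Hoeffding inequality states that an adapted sequence with $|X_i|\le h_i$ satisfies, for $y>0$,
$$\Pr\Big[\max_t\sum_{i\le t}\big(X_i-\mathbb E[X_i\mid\text{past}]\big)\ge y\Big]\le\exp\Big(-\frac{y^2}{2\sum_i h_i^2}\Big).\tag{1}$$
The Rademacher–Menshov inequality states that pairwise uncorrelated variables $X_1,\dots,X_n$ of mean zero satisfy
$$\mathbb E\max_t\Big(\sum_{i\le t}X_i\Big)^2\le(\log_2 4n)^2\sum_i\mathbb E X_i^2.\tag{2}$$

## 3 The Monotone Error Framework

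This section transfers error bounds from independent words to $k$-wise independent words. It uses only the properties in Lemma 1(a) and (b).

### 3.1 Error Trees

**Definition 3 (Error tree).** An *error tree* with bias $\beta$ is a full binary tree in which each internal node $v$ has a number $h_v>0$ and a function $F_v(z,r)$. This function is nondecreasing in $z\in\mathbb R$ and satisfies
$$|F_v(z,r)-z|\le h_v,\qquad|\mathbb E_rF_v(z,r)-z|\le\beta h_v,$$
where the expectation is over a uniform word. Leaves have $Z_v=0$. A node with children $a,b$ has $Z_v=F_v(Z_a+Z_b,R_v)$.

We write $Z$ for the value at the root and set
$$S_1=\sum_v h_v,\qquad S_2=\Big(\sum_v h_v^2\Big)^{1/2}.$$
Thus $S_1$ is the worst-case error bound, and $S_2$ is the scale of the fluctuations under independent words.

Fix an error tree with at most $n$ internal nodes, a $k$-wise independent source with $2\le k\le n$, and $0<\delta<1$. Define
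$$\alpha=\frac{\delta}{16n},\qquad\varepsilon=\min\Big(1,\frac{40\ln(1/\alpha)}k\Big),\qquad D=\Big\lfloor\frac{k-2}4\Big\rfloor,\qquad\gamma=\frac{S_1}{n^2}.$$
Since $D+1\ge(k-1)/4\ge k/8$, these parameters satisfy
$$4D+2\le k,\qquad(1-\varepsilon)^{D+1}\le\alpha^5.\tag{3}$$

### 3.2 A Dominating Process

Choose a set $J$ that contains each internal node with probability $\varepsilon$, independently of the other nodes and of the words. Let $\lceil\cdot\rceil_\gamma$ round up to a multiple of $\gamma$. Put $Z^+_v=0$ at the leaves, and
$$Z_v^+=\begin{cases}\lceil Z_a^++Z_b^++h_v\rceil_\gamma&\text{if }v\in J,\\[2pt]\lceil F_v(Z_a^++Z_b^+,R_v)\rceil_\gamma&\text{if }v\notin J.\end{cases}$$
The set $J$ exists only in the analysis. We write $Z^+$ for the value at the root.

**Lemma 4 (Domination).** *For all words and all $J$, we have $Z_v\le Z_v^+$. Each $Z_v^+$ has at most $4n^2$ possible values.*

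*Proof.* By induction and monotonicity,
$$Z_v\le F_v(Z_a^++Z_b^+,R_v)\le Z_a^++Z_b^++h_v,$$
which covers both cases. Moreover, $Z_v^+$ is a multiple of $\gamma$ with magnitude at most $S_1+n\gamma=(n^2+n)\gamma$. There are $2n^2+2n+1\le4n^2$ such multiples. ∎

For a fixed word sequence $R$, let $\nu_v(R)$ be the probability vector of $Z_v^+$ over the choice of $J$. We expand $\nu_v$ in the Fourier basis of the bits of $R$:
$$\nu_v=\sum_\chi\widehat\nu_v(\chi)\,\chi.$$
Each character $\chi$ is the $\pm1$-valued parity of a set of bits. Its *degree* is the number of words that this set touches. A linear combination of characters of degree at most $k$ has the same expectation under the source as under $\mathbb E_0$.

**Lemma 5 (Long parities are damped).** *For every node $v$,*
$$\sum_{\deg\chi>D}\|\widehat\nu_v(\chi)\|_2^2\le\alpha^5.$$

*Proof.* Let $I_J(R)$ be the unit vector that indicates the value of $Z^+_v$, so that $\nu_v=\mathbb E_JI_J$. The function $I_J$ ignores the words at the nodes of $J$. Hence $\widehat I_J(\chi)=0$ unless $J$ avoids all words touched by $\chi$, an event of probability $(1-\varepsilon)^{\deg\chi}$. By Cauchy–Schwarz,
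$$\|\widehat\nu_v(\chi)\|_2^2\le(1-\varepsilon)^{\deg\chi}\;\mathbb E_J\|\widehat I_J(\chi)\|_2^2.$$
Parseval's identity gives $\sum_\chi\|\widehat I_J(\chi)\|_2^2=1$ for each $J$. Summing over $\chi$ and applying (3) proves the lemma. ∎

### 3.3 Transfer to Dependent Words

Lemma 5 controls the high-degree part of $\nu_v$ under independent words. A dependent source could be concentrated where that part is large. To exclude this, we remove the high-degree terms one node at a time, in pieces whose squares have degree at most $k$. This adapts to trees an argument of Forbes and Kelley for branching programs [7].

**Lemma 6 (The dominating process is insensitive to dependence).** *For every $y$,*
$$\big|\Pr[Z^+>y]-\Pr\nolimits_0[Z^+>y]\big|\le\delta/4.$$

*Proof.* The choices of $J$ in disjoint subtrees are independent. For a node $v$ with children $a,b$, we therefore have
$$\nu_v=T_v(R_v)(\nu_a\otimes\nu_b),$$
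where $T_v(r)$ is a stochastic matrix. Such a matrix does not increase the $\ell_1$ norm.

Let $L_v$ be the part of $\nu_v$ of degree at most $D$, and put
$$M_v=T_v(R_v)(L_a\otimes L_b)-L_v.$$
The functions $T_v$, $\nu_a$, and $\nu_b$ depend on disjoint sets of words. Thus $T_v(L_a\otimes L_b)$ consists exactly of the Fourier terms of $\nu_v$ that touch at most $D$ words in each child's subtree. These include all terms of $L_v$. Consequently, $M_v$ is a sum of Fourier terms of $\nu_v$ with degrees between $D+1$ and $2D+1$.

The function $\|M_v\|_2^2$ has degree at most $4D+2\le k$. By Parseval's identity and Lemma 5,
$$\mathbb E\|M_v\|_2^2=\mathbb E_0\|M_v\|_2^2\le\alpha^5.$$
Let $B$ be the event that $\|M_v\|_1>\alpha$ for some $v$. Lemma 4 gives $\|M_v\|_1^2\le4n^2\|M_v\|_2^2$, so Markov's inequality and a union bound give
$$\Pr[B]\le4n^3\alpha^3\le\delta^2/256.$$

Now fix words outside $B$ and write $e_v=\|L_v-\nu_v\|_1$. At a leaf, $e_v=0$. Since $\nu_a$ and $\nu_b$ are probability vectors, an internal node satisfies
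$$e_v\le\|L_a\otimes L_b-\nu_a\otimes\nu_b\|_1+\alpha\le e_a+e_b+e_ae_b+\alpha.$$
Hence $1+e_v\le(1+e_a)(1+e_b)(1+\alpha)$. At the root, this yields $e_v\le(1+\alpha)^n-1\le\delta/8$.

Finally, let $f(R)=\Pr_J[Z^+>y]$, and let $q$ be the part of $f$ of degree at most $D$. Outside $B$, we have shown that $|f-q|\le\delta/8$. Because $2D\le k$,
$$\mathbb Eq=\mathbb E_0f,\qquad\mathbb Eq^2=\mathbb E_0q^2\le1.$$
By Cauchy–Schwarz,
$$|\mathbb Ef-\mathbb E_0f|\le\mathbb E|f-q|\le\delta/8+\Pr[B]+\sqrt{\Pr[B]}\le\delta/4.\qquad∎$$

Lemmas 4 and 6 reduce the problem to bounding $Z^+$ under independent words.

**Theorem 7 (Transfer).** *Consider an error tree with bias $\beta$ and at most $n$ internal nodes, driven by $k$-wise independent words with $2\le k\le n$. Let $0<\delta<1$ and $\Lambda=41\ln(16n/\delta)/k$.*

(a) *With probability at least $1-\delta$,*
$$|Z|\le S_2\sqrt{2\ln(4/\delta)}+(\beta+\Lambda)S_1.$$

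(b) *For every $y$ and every $t>0$, the following holds, as does the same inequality for $-Z$:*
$$\Pr[Z>y]\le\Pr\nolimits_0[Z>y-t]+\frac{(2\beta+\Lambda)S_1}{t}+\frac\delta4.$$

*Proof.* Take independent words and visit the nodes in postorder. Let $X_v$ be the amount that node $v$ adds to $Z_a^++Z_b^+$ before rounding up to the grid. Then $|X_v|\le h_v$, and the conditional mean of $X_v$ is at most $(\beta+\varepsilon)h_v$. Also,
$$Z^+\le\sum_vX_v+n\gamma,\qquad\varepsilon S_1+n\gamma\le\Lambda S_1,$$
where the second inequality uses $k\le n$.

By (1), $Z^+$ exceeds the bound in (a) with probability at most $\delta/4$ under independent words. By Lemmas 4 and 6, $Z$ exceeds it with probability at most $\delta/2$ under the source. The functions $-F_v(-z,r)$ define an error tree with root value $-Z$, which gives the other tail.

For (b), we have $\mathbb E_0Z^+\le(\beta+\Lambda)S_1$ and $\mathbb E_0Z\ge-\beta S_1$. Markov's inequality for $Z^+-Z\ge0$ gives
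$$\Pr\nolimits_0[Z^+>y]\le\Pr\nolimits_0[Z>y-t]+(2\beta+\Lambda)S_1/t.$$
Lemmas 4 and 6 complete the proof, and the same reflection handles $-Z$. ∎

Limited independence thus costs a fraction $O(\log(n/\delta)/k)$ of the worst-case error. Part (b) compares the whole error distribution with the ideal one.

## 4 Analysis of Summation

### 4.1 Sufficient Independence

Define
$$\mathcal E(\delta)=h\Big(\sqrt{2n\ln(4/\delta)}+n2^{-N}+\frac{41\,n}{k}\ln\frac{16n}\delta\Big).$$

**Theorem 8 (Error under limited independence).** *Let $2\le k\le n$ and $0<\delta<1$, and suppose that $\mathcal E(\delta/n)\le H/8$. For every summation tree with $n$ additions, every admissible input, and every $k$-wise independent source, the final error has magnitude at most $\mathcal E(\delta)$ with probability at least $1-2\delta$.*

*Proof.* Set $F_v(z,r)=Q_r(s_v+z)-s_v$. By Lemma 1, this is an error tree with $h_v=h$ and $\beta=2^{-N}$. Its values $Z_v$ are the errors of the model run.

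Apply Theorem 7(a) with $\delta/n$ to the subtree of each internal node. With probability at least $1-\delta$, all errors have magnitude at most $H/8$, and then the runs coincide by Lemma 2. One more application at the root, with $\delta$, proves the claim. ∎

The theorem allows the random bits to determine which binades the partial sums visit. It also shows that $k$-wise independence acts much like a limit of $\log_2k$ random bits per operation: the two restrictions contribute about $n/k$ and $n2^{-N}$, respectively.

### 4.2 Computing Parities with an Adder

We next show that the term $n/k$ is real. A midpoint rounded at spacing $h/2$ records one random bit in the partial sum. After several such roundings, the partial sum modulo $h$ holds the parity of the recorded bits. Adding a larger number then forces a rounding at spacing $h$, which is either exact or a midpoint according to that parity. If the parity predicts the next random bit, the input can be chosen so that this last error is never negative.

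The following definition places this construction in an arbitrary tree.

**Definition 9 (Parity layout).** A *probe* is a triple of distinct leaves $(a,e,b)$ such that the lowest common ancestor of $a$ and $e$ is not an ancestor of $b$. That ancestor is the *site* of the probe, and we identify the probe with its site.

A *trigger* is a pair of leaves $(a,b)$ together with a *site*, an internal node that is an ancestor of $a$ but not of $b$. A node *splits* a probe or trigger if its subtree contains some but not all of the latter's leaves.

An *$(m,k)$-layout* consists of $m$ triggers with sites $u_1,\dots,u_m$ and disjoint sets $G_1,\dots,G_m$ of probes, with $1\le|G_j|\le k$, such that:

1. no node splits two of these probes and triggers;
2. for each $v\in G_j$, the lowest ancestor of $v$ that splits a trigger is $u_j$.

We write $b_v$ for the leading bit of $R_v$.

**Lemma 10 (Parity relations cause drift).** *Let $P\ge4$ and $1\le m\le2^{P-3}$. Suppose that a tree has an $(m,k)$-layout and that, for fixed bits $c_j$, the source always satisfies*
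$$b_{u_j}\oplus\bigoplus_{v\in G_j}b_v=c_j\qquad(1\le j\le m).\tag{4}$$
*Then some admissible input has final error at least $mh/8$ with probability at least $1-3e^{-m/(32k)}$.*

*Proof.* Choose units in which $h=4$, so that $H=2^{P+2}$. Every integer of magnitude at most $2^P$ is then a value. The spacing is 2 between $2^P$ and $2^{P+1}$, and it is 4 between $2^{P+1}$ and $2^{P+2}$. Let $A=3\cdot2^{P-1}$.

**The input.** Give the probes signs $t_v=\pm1$ that alternate in the postorder of their sites. Also give them independent uniform signs $\sigma_v$. Define
$$\kappa_j=c_j\oplus\bigoplus_{v\in G_j}[\sigma_v\ne t_v].$$
Assign $(\sigma_vA,\ t_v,\ -\sigma_vA)$ to the leaves $(a,e,b)$ of probe $v$. Assign $(-1)^{\kappa_j}2A$ and its negative to the leaves $a$ and $b$ of trigger $j$. All other inputs are zero.

The probe sites in a subtree are consecutive in postorder, so their signs $t_v$ have a sum of magnitude at most 1. By condition 1, the subtree contains the leaf $e$ of at most one further probe. The large inputs under a node cancel, except for those of the one probe or trigger that it may split. Thus $|s_w|\le2A+2\le7H/8$ at every node $w$, and the input is admissible for every choice of signs.

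**The intended errors.** Fix any word sequence that satisfies (4). Put $\xi_v=\sigma_v(2b_v-1)$, and let $\theta_j\in\{0,1\}$ be the parity of the number of $v\in G_j$ with $\xi_v=t_v$. Since $[\xi_v=t_v]=b_v\oplus[\sigma_v\ne t_v]$, we obtain
$$\theta_j=b_{u_j}\oplus\kappa_j,\qquad\sum_{v\in G_j}(t_v+\xi_v)\equiv2\theta_j\pmod4.\tag{5}$$

Over the choice of the $\sigma_v$, the $\xi_v$ are independent uniform signs, and there are at most $mk$ of them. The $\theta_j$ are independent uniform bits. By (1), with probability at least $1-3e^{-m/(32k)}$, both of the following hold:

- every postorder prefix sum of the $\xi_v$ has magnitude at most $m/4$;
- $\sum_j2\theta_j\ge3m/4$.

**The actual errors.** On this event, we claim that the rounding error is $\xi_v$ at each probe site $v$, is $2\theta_j$ at $u_j$, and is zero elsewhere.

Assume the claim at all proper descendants of an internal node $w$. The number rounded at $w$ is the sum of a *large part* in $\{0,\pm A,\pm2A\}$ and an integer *residual*. The residual collects the inputs $t_v$ and the rounding errors below $w$. Its magnitude is at most
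$$2+m/2+2m<2^{P-1}.$$
There are three cases.

*The large part is zero.* Then $w$ is not a site. The number is a value, so the addition is exact.

*The large part is $\pm A$.* Then $w$ splits a probe, and the spacing is 2. Each probe whose site is strictly below $w$ contributes the even number $t_v+\xi_v$ to the residual. The trigger errors are also even. Hence the addition is exact unless $w$ is the site of the probe it splits. At that site, the extra term $t_w$ makes the number a midpoint of sign $\sigma_w$. By Lemma 1(c), the error is $\xi_w$.

*The large part is $\pm2A$.* Then $w$ splits a trigger and no probe, and the spacing is 4. By condition 2, if the subtree of $w$ contains a probe of $G_i$, it contains $u_i$ and all of $G_i$. By (5), each such group with $u_i\ne w$ contributes a multiple of 4 once its trigger error is included. The addition is therefore exact unless $w=u_j$ and $\theta_j=1$ for some $j$. In that case, the number is a midpoint of sign $(-1)^{\kappa_j}$, and $b_w=1\oplus\kappa_j$. A positive midpoint is thus rounded away from zero and a negative one toward zero. Either way, the error is $+2$.

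This proves the claim. The final error is at least $3m/4-m/4=mh/8$.

The probability bound holds for every fixed word sequence satisfying (4). Averaging over the source shows that some fixed choice of the signs $\sigma_v$ attains it. ∎

### 4.3 Necessary Independence

Every summation tree contains a large layout, so changing the order of the additions does not avoid the drift.

**Theorem 11 (Lower bound for every order).** *Let $P\ge4$, and let $k,m\ge1$ be integers with $m\le\min(n/(32k),\,2^{P-3})$. For every summation tree with $n$ additions, there are an admissible input and a $k$-wise independent source for which the final error is at least $mh/8$ with probability at least $1-3e^{-m/(32k)}$.*

*Proof.* We build a layout with $|G_j|=k$ in $m$ rounds. Initially, all leaves are *free*. Round $j$ has four steps.

1. Choose a lowest node $w_j$ with at least $16k$ free leaves below it. It has fewer than $32k$ free leaves, and both of its children have at least one. Take a child with at least $8k$ free leaves, and choose a free leaf $b$ under the other child.
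2. Let $u_j$ be the lowest common ancestor of the free leaves under the selected child. Both children of $u_j$ have free leaves. Take a child $u_j'$ with at least $4k$, and choose a free leaf $a$ under the other child. The trigger is $(a,b)$ with site $u_j$.
3. Repeat $k$ times: in the subtree of $u_j'$, choose a lowest node with at least three free leaves. It has three or four. Use three of them as a probe of $G_j$, ordered as Definition 9 requires, and mark all leaves under that node as used.
4. Mark all leaves under $w_j$ as used.

A round uses fewer than $32k$ free leaves, so all $m$ rounds can be completed.

We check the two conditions. A node that splits a probe lies in the subtree marked immediately after that probe was chosen. This subtree contains no leaf chosen later and no leaf of the trigger of the same round. A node that splits trigger $j$ lies under $w_j$, where no later round chooses a leaf. This proves condition 1.

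Now consider a node on the path from a site in $G_j$ up to $u_j'$. It had free leaves at the start of round $j$, so it lies under no earlier $w_i$ and splits no earlier trigger. It contains no leaf of trigger $j$ or of a later trigger. Since $u_j$ splits trigger $j$, condition 2 follows.

Let all random bits be independent and uniform, except that $b_{u_j}=\bigoplus_{v\in G_j}b_v$. The sets $G_j\cup\{u_j\}$ are disjoint and have size $k+1$. Any $k$ words omit a member of each set, and are therefore independent and uniform. Lemma 10 applies. ∎

Theorems 8 and 11 locate the threshold.

**Corollary 12 (The $\sqrt n$ threshold).** *Let $n\to\infty$ along any sequence of summation trees and formats with $2^N\ge\sqrt n$ and $2^P/\sqrt{n\ln n}\to\infty$.*

(a) *If $k\ge\sqrt n\ln n$, then for each fixed $\delta>0$, every admissible input and every $k$-wise independent source give an error of magnitude $O(h\sqrt n)$ with probability at least $1-\delta$.*

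(b) *If $k=o(\sqrt n)$, then for some admissible inputs and $k$-wise independent sources, the ratio of the error to $h\sqrt n$ tends to infinity in probability.*

*Proof.* For (a), we may take $k=\lceil\sqrt n\ln n\rceil$. Then $\mathcal E(\delta/(2n))=O(h\sqrt{n\ln n})$, which is eventually at most $H/8=2^{P-3}h$. Theorem 8 applies with $\delta/2$. For (b), take $m=\lfloor\min(n/(32k),2^{P-3})\rfloor$ in Theorem 11. Both $m/\sqrt n$ and $m/k$ tend to infinity. ∎

The precision assumption is mild: the bound $h\sqrt n$ is smaller than $H$ only if $2^P>\sqrt n$.

The source in Theorem 11 was built for the purpose. For recursive summation, every linear generator with a short seed already supplies the required relations.

**Theorem 13 (Linear generators).** *Let $P\ge4$, and consider recursive summation driven by a linear generator with a $d$-bit seed. Let $m\ge1$ be an integer with $m\le\min(n/(3d+6),\,2^{P-3})$.*

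(a) *For every distribution of the seed, some admissible input has final error at least $mh/8$ with probability at least $1-3e^{-m/(32(d+1))}$.*

(b) *If also $m\ge32(d+2)^2$, then a single admissible input has final error at least $mh/8$ for every seed.*

*Proof.* Node $i$ adds the input $x_i$. Group the steps into *slots* $(3i+1,3i+2,3i+3)$, and form $m$ consecutive blocks of $d+2$ slots.

For each slot in a block, let $\ell\in\mathbb F_2^d$ be the linear part of the leading bit at its middle step. The $d+2$ vectors $(\ell,1)\in\mathbb F_2^{d+1}$ are linearly dependent. Hence there is a set of at least two slots in the block whose middle bits have the same XOR for every seed.

In the last slot of this set, take the leaves $(3i+2,3i+3)$ as a trigger with site $3i+2$. In each other slot of the set, take the three leaves in order as a probe. Its site is the middle step. These choices form an $(m,d+1)$-layout satisfying (4), so Lemma 10 gives (a).

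For (b), apply (a) to a uniform seed. The fraction of exceptional seeds is at most $3e^{-(d+2)}<2^{-d}$, so there are none. ∎

The rate $n/d$ is optimal up to logarithmic factors when $N=O(\log n)$. Let $g=\max(N,\lceil\log_2n\rceil)$. Evaluate a uniform polynomial of degree less than $k$ over $\mathbb F_{2^g}$ at $n$ distinct points, and keep $N$ bits of each result. This is a linear generator with $d=gk$ whose words are $k$-wise independent, so Theorem 8 applies to it.

### 4.4 Nonnegative Sums

The lower bounds move the partial sum repeatedly between binades. A recursive sum of nonnegative terms cannot return to a binade that it has left.

**Theorem 14 (Pairwise independence for nonnegative sums).** *Consider recursive summation of a nonnegative admissible input, in a `Signed` or `Unsigned` format, with pairwise independent words. Let $0<\delta<1$ and*
$$\mathcal E'=h\big(n2^{-N}+3\sqrt{n/\delta}\,\log_2(4n)\big).$$
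*If $\mathcal E'\le H/8$, then the final error has magnitude at most $\mathcal E'$ with probability at least $1-\delta$.*

*Proof.* Partition $[0,H)$ into half-open intervals $I_0,I_1,\dots$, where the values in $I_j$ have spacing $g_j=2^{-j}h$. The last interval includes zero and the subnormals.

Let $y_i$ be the number rounded at step $i$ of the model run. If $y_i\in I_j$, its rounded value is a multiple of $g_j$ and is at least the left endpoint of $I_j$. If $y_i\ge H$, no further rounding error occurs. Since the inputs are nonnegative, the steps with $y_i\in I_j$ are consecutive.

The first of these steps has an error of magnitude at most $g_j$. At each later one, the previous result is a multiple of $g_j$. The error is then $g_j\varphi_{j,i}(R_i)$, where
$$\varphi_{j,i}(r)=\big[r+\rho(2^N\eta_{j,i})\ge2^N\big]-\eta_{j,i}$$
and $\eta_{j,i}$ is the fractional part of $x_i/g_j$.

These functions are defined for all $i,j$ and do not depend on the run. Each has a mean of magnitude at most $2^{-N}$ and a variance of at most $1/4$. Put
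$$Y_j=\max_t\Big|\sum_{i\le t}\big(\varphi_{j,i}(R_i)-\mathbb E\varphi_{j,i}\big)\Big|.$$
By (2), $(\mathbb EY_j^2)^{1/2}\le\frac12\sqrt n\log_2(4n)$.

Every accumulated error in the model run has magnitude at most $n2^{-N}h+Y$, where $Y=\sum_jg_j(1+2Y_j)$. Minkowski's inequality gives
$$(\mathbb EY^2)^{1/2}\le2h\big(1+\sqrt n\log_2(4n)\big)\le3h\sqrt n\log_2(4n).$$
Markov's inequality for $Y^2$ and Lemma 2 complete the proof. ∎

## 5 Analysis of Programs That Reuse Values

A summation tree uses each intermediate result once. The algorithms studied in FLoPS, `FastTwoSum` and `ExtractScalar` [8], use some operands twice. Reuse lets a program keep a parity and exploit it many times, and we show that it changes the threshold.

**Definition 15 (Tame program).** Consider a straight-line program of $n$ stochastically rounded additions and subtractions. Its operands are constants of the format or the contents of $\ell$ registers, which are initially zero. By linearity, its output differs from the output in exact arithmetic by $\sum_i\lambda_ie_i$. Here $e_i$ is the rounding error of operation $i$, and the integers $\lambda_i$ depend only on the program.

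The program is *tame* if $|\lambda_i|\le1$ for all $i$ and, for all words, every number that it rounds lies in $[-H,H]$.

With independent words, (1) gives tame programs the usual error bound of order $h(\sqrt n+n2^{-N})$. With dependent words, we have the following weaker bound.

**Theorem 16 (Upper bound with reuse).** *Consider a tame program with $\ell$ registers of $K$ bits, driven by $k$-wise independent words with $1\le k\le n$. For $0<\delta<1$, with probability at least $1-\delta$, its error has magnitude at most*
$$h\Big(n2^{-N}+3n\sqrt{\frac{\ell K+\ln(2n/\delta)}k}\Big).$$

*Proof.* Let $\Gamma=\ell K+\ln(2n/\delta)$. Cut the program into $\lceil n/k\rceil$ windows of at most $k$ operations. Fix a window and one of the at most $2^{\ell K}$ register states reachable at its start.

The words within the window are independent. By Lemma 1 and (1), the window's part of $\sum_i\lambda_ie_i$, computed from this fixed state, has magnitude at most $h\sqrt{2k\Gamma}$ plus $2^{-N}h$ per operation, except with probability $2e^{-\Gamma}$.

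A union bound over all windows and states gives a failure probability of at most $\delta$. In particular, it covers the states that actually occur. Summing over at most $2n/k$ windows proves the bound. ∎

Repeated extraction from one operand attains the rate $n/\sqrt k$.

**Theorem 17 (Lower bound with reuse).** *Let $k\ge1$ and $7k+3\le n<2^{P-1}$, and put $m=\lfloor n/(7k+3)\rfloor$. There are a tame program with three registers and $n$ operations, and a $k$-wise independent source, for which the error is at least $mh\sqrt k/14$ with probability at least $1-24/m$.*

*Proof.* Use the units $h=4$ and the constant $A$ of Lemma 10. The registers are $z$, $y$, and the output $s$. The program has $m$ rounds, each with two phases.

1. Repeat $k+1$ times: $\;z\leftarrow z+A;\quad z\leftarrow z+1;\quad z\leftarrow z-A$. The first operation of the round uses the constant 0 in place of $z$.
2. Repeat $k$ times: $\;y\leftarrow z+2A;\quad y\leftarrow y-2A;\quad y\leftarrow y-z;\quad s\leftarrow s+y$.

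Any remaining operations add zero to $s$. Up to a sign, the first three operations of phase 2 are those of `ExtractScalar` with splitting constant $2A$.

The exact output is zero. The coefficient $\lambda_i$ is 0 in phase 1 and 1 elsewhere. Between repetitions, $0\le z\le2k+2<2^{P-1}$ and $|s|\le2km<2^{P-1}$. Thus the program is tame, and only $z+1$ and $z+2A$ can be inexact.

Phase 1 leaves $z$ equal to twice the number of ones among the leading bits at its operations $z+1$. If that number is even, phase 2 leaves $s$ unchanged. If it is odd, phase 2 adds $2W$ to $s$, where $W$ is the sum of $2b-1$ over the leading bits $b$ at its $k$ operations $z+2A$.

Choose all bits independently and uniformly, except for the $k+1$ relevant bits of each phase 1. Choose those uniformly subject to their XOR being $[W>0]$. Given all other bits, any $k$ of these $k+1$ bits are uniform. The source is therefore $k$-wise independent.

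The rounds contribute independent copies of $X=2\max(W,0)$. By symmetry and Hölder's inequality,
$$\mathbb EX^2=2k,\qquad\mathbb EX=\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\sqrt{k/3}.$$
By Chebyshev's inequality, the output is at least $\frac m2\sqrt{k/3}\ge mh\sqrt k/14$ with probability at least $1-24/m$. ∎

For $k=o(n)$, this error grows faster than $h\sqrt n$. Theorem 8 therefore does not extend from trees to all tame programs.

## 6 Scope of the Analysis

**Nature of the lower bounds.** These are worst-case statements. The input in Theorem 13 depends on the generator and on the assignment of its words to additions, but not on the sampled seed. We make no claim about typical data or about generators with nonlinear output functions.

The constants are not optimized. With the stated constants, the probability bounds in Theorems 11 and 13 are vacuous for accumulators with $P\le8$. The inputs themselves need only two bits of precision, since they belong to $\{0,\pm h/4,\pm3H/8,\pm3H/4\}$.

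**Short seeds.** The obstruction is not seed length alone. Nisan's explicit generator [9] uses $O(\log n\cdot(K+N+\log(n/\delta)))$ seed bits. For any computation that reads $n$ words of $N$ bits once, in order, while keeping $K$ bits of state, it changes the probability of each output event by at most $\delta$. Recursive summation of a fixed input is such a computation. Theorem 13 shows that a linear generator cannot give this guarantee with a comparable seed length.

**Mechanization.** The proofs in this paper have not been formalized in Lean.

## 7 Related Work

FLoPS [2] formalizes the P3109 rounding operators and verifies bias properties and a square-root error bound for independent roundings. The three SR variants were studied by Fitzgibbon and Felix [4]. Connolly, Higham, and Mary [10] showed that ideal SR produces mean-independent errors. Hallman and Ipsen [11] used martingales to analyze general summation trees, and Sao et al. [12] give a recent second-moment analysis of such trees. El Arar, Fasi, Filip, and Mikaitis [13, 14] account for a finite number of random bits per operation and recommend about $\frac12\log_2n$ of them. See [15] for a survey. These analyses rely on fresh randomness at each operation, or on a conditional-mean assumption that it implies.

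Inexpensive bit sources have been explored for neural differential equations [16] and, through low-discrepancy dithering, for recurrent state caches [17]. Shift-register correlations are a known cause of bias in Monte Carlo simulation [18]. We know of no earlier result that determines the independence required by floating-point summation.

Our proofs use several ideas from pseudorandomness. Haramaty, Lee, and Viola [19] introduced the analysis of bounded independence plus noise for product tests. Forbes and Kelley [7] extended it to read-once branching programs, and Lemmas 5 and 6 adapt their argument. Bounding a monotone program by simpler ones is due to Meka and Zuckerman [20]; see also [21]. The additional step here is that the source needs no actual noise. Forced upward roundings play that role in the analysis, and monotonicity bounds their cost.

Parity constraints are a standard way to construct limited independence. Benjamini, Kozma, and Romik [22] showed that random walks with $k$-wise independent steps can behave anomalously. The variance of such a walk is still fixed by pairwise independence. The drift in Section 4 arises because the rounding grid feeds the state back into later errors.

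## 8 Conclusion

With enough precision and enough random bits per operation, the square-root error bound for signed summation requires $\sqrt n$-wise independence, up to a logarithmic factor, in every summation order. Nonnegative recursive sums need far less, and programs that reuse values can need far more.

Bit-exact conformance to the P3109 operators therefore does not by itself establish their statistical guarantee. A verified implementation also needs a hypothesis on its source, and Theorems 8 and 14 supply two sufficient ones. It remains open whether the logarithm in Theorem 8 can be removed, and whether an explicit generator with $O(\log n)$ seed bits preserves the guarantee for all recursive sums when $K,N=O(\log n)$.
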